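\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,mathtools,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]

\DeclarePairedDelimiter\ket{\lvert}{\rangle}
\DeclarePairedDelimiter\bra{\langle}{\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\src}{\mathrm{src}}

\title{The Complete Hierarchy for Quantum Channel Certification\\ to Unitary under Any Promise}
\author{Claude}
\date{Autonomous unpublished manuscript}

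\begin{document}
\maketitle

\begin{abstract}
An unknown quantum channel is promised to be either a given unitary channel or a member of a given set of faulty channels, and the task is to tell which. We determine the query complexity of this task for \emph{every} set of faulty channels, up to universal constant factors. To each set we attach numbers $s_1\le s_2\le\cdots$, given by semidefinite programs when the set is finite, and prove that the complexity is:
\begin{enumerate}[label=(\roman*)]
\item $\Theta(1/s_1)$ with incoherent access;
\item $\Theta(\min_t\,(t+1/s_t))$ with coherent access, where the minimum is restricted to $t\le D$ if quantum memory lasts for only $D$ queries;
\item $\Theta(1/\sqrt{s_1})$ with source-code access.
\end{enumerate}
Hence source-code access always gives exactly a quadratic speedup over incoherent access. Moreover, a coherent algorithm with $Q$ queries can always be replaced by one with $O(Q^2/D)$ queries whose memory lasts for $D\le Q$ queries. We show that there are no other nontrivial constraints, which classifies all possible hierarchies. The hierarchy of Chen, Wang, and Zhang (ICALP 2026) is one instance. For another, detecting opposite phase errors of size at least $\eps$ on two unknown levels out of $d$ takes $\Theta(d/\eps^2)$, $\Theta(d^{3/4}/\eps)$, and $\Theta(\sqrt d/\eps)$ queries in the three models.
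\end{abstract}

\section{Introduction}

Before a quantum gate is used, one would like to check that it does what it is meant to do. This check, called certification, is a central problem of quantum property testing \cite{MdW16}, and for channels it has been studied in \cite{FFGO23,RAS24,JO26,CWZ26,GJD26}.

Its cost depends on how the device is accessed. Chen, Wang, and Zhang \cite{CWZ26}, matching lower bounds from \cite{FFGO23,RS08,JO26}, settled the cost of telling a $d$-dimensional unitary channel from all channels at diamond distance at least $\eps$. It is $\Theta(d/\eps^2)$, $\Theta(d/\eps)$, and $\Theta(\sqrt d/\eps)$ with incoherent, coherent, and source-code access. They asked where else such a hierarchy is strict, where it collapses, and whether more access models refine it.

The cost also depends on what can go wrong. A device usually comes with an error model, and such models have been treated one at a time, for example unitary errors \cite{JO26} and depolarizing errors \cite{GJD26}. This paper treats all error models at once, and answers the three questions for all certification problems with a unitary target.

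\paragraph{Certification under a promise.}
Let $\cU$ be a known unitary channel on $\mathsf A=\mathbb C^d$. A \emph{promise} is any known nonempty set $\fA$ of channels on $\mathsf A$. Given queries to $\cE$, an algorithm must distinguish
\[
\textup{Case 1}\colon\ \cE=\cU\qquad\text{from}\qquad \textup{Case 2}\colon\ \cE\in\fA
\]
with error probability at most $1/3$. Since each query can be followed by $\cU^{-1}$, \emph{we take $\cU$ to be the identity channel $\cI$ throughout}.

\paragraph{Access models and depth.}
An algorithm of \emph{depth} $D$ works in rounds. Based on all earlier outcomes, it chooses a circuit with at most $D$ queries and arbitrary ancillas, runs it, and measures. Only the classical outcome survives the round. The cost is the largest total number of queries. Registers are finite-dimensional, and there are finitely many rounds and outcomes. Let $Q_D$ be the least cost of certification in depth $D$.
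\begin{enumerate}
\item \textbf{Incoherent access} is depth $1$, with complexity $Q_1$.
\item \textbf{Coherent access} is unlimited depth, with complexity $Q_\infty$.
\item \textbf{Source-code access} provides controlled-$W$ and controlled-$W^\dagger$, where $W$ is a unitary on $\mathsf{AB}$ with $\cE(\rho)=\tr_{\mathsf B}\,W(\rho\otimes\ket0\!\bra0)W^\dagger$. The algorithm is told $\dim\mathsf B$ and must be correct for every such $W$. We write $Q_D^{\src}$ for the complexity in depth $D$, in the worst case over $\dim\mathsf B$.
\end{enumerate}

\begin{table}[t]
\centering\small
\begin{tabular}{lcccc}
\toprule
\textbf{Promise} & \textbf{Incoherent} & \textbf{Coherent} & \textbf{Source-Code} & \textbf{Reference}\\
\midrule
Arbitrary & $\Theta(1/s_1)$ & $\Theta(\min\{t:ts_t\ge1\})$ & $\Theta(1/\sqrt{s_1})$ & \Cref{thm:main}\\
\addlinespace
All $\eps$-far channels & $\Theta(d/\eps^2)$ & $\Theta(d/\eps)$ & $\Theta(\sqrt d/\eps)$ & \cite{CWZ26}\\
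Two-level phase errors & $\Theta(d/\eps^2)$ & $\Theta(d^{3/4}/\eps)$ & $\Theta(\sqrt d/\eps)$ & \Cref{thm:two}\\
$\eps$-far, $m$ linear parameters & $O(m/\eps^2)$ & $O(m/\eps)$ & $O(\sqrt m/\eps)$ & \Cref{thm:linear}\\
Convex, at distance $\eps$ & $O(1/\eps^2)$ & $\Theta(1/\eps)$ & $O(1/\eps)$ & \Cref{thm:convex}\\
\bottomrule
\end{tabular}
\caption{The cost of certification to unitary under different promises.}
\label{tab:main}
\end{table}

\subsection{Main results}

It turns out that a single $d\times d$ matrix per channel determines all of these complexities. Fix a basis vector $\ket0$ and define $K_\cE$ by
\begin{equation}\label{eq:K}
K_\cE\ket\phi\coloneqq\cE(\ket\phi\!\bra0)\ket0 .
\end{equation}
For a positive integer $t$, let
\begin{equation}\label{eq:st}
s_t\coloneqq\sup_{\substack{\|\psi\|=1\\ \|T\|\le1-1/t}}\ \inf_{\cE\in\fA}\ \Real\,\ip{\psi}{(I-K_\cE)(I-TK_\cE)^{-1}(I-T)\psi}.
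\end{equation}
Here $\psi$ is a vector and $T$ is an operator on $\mathsf A\otimes\mathsf M$, the memory $\mathsf M$ has any finite dimension, and $K_\cE$ acts on $\mathsf A$. For finite $\fA$, this is a semidefinite program whose size does not depend on $t$ (\cref{lem:sdp}). The first value is a maximum over density operators on $\mathsf A$:
\begin{equation}\label{eq:s1}
s_1=\max_\rho\,\inf_{\cE\in\fA}\,\bigl(1-\Real\tr(\rho K_\cE)\bigr).
\end{equation}

\begin{theorem}[\cref{thm:upper,thm:lower,thm:srcupper,thm:srclower} combined]\label{thm:main}
For every promise and every $D\in\{1,2,\dots,\infty\}$,
\[
Q_D=\Theta\Bigl(\min_{t\le D}\Bigl(t+\frac1{s_t}\Bigr)\Bigr),
\qquad
Q_D^{\src}=\Theta\Bigl(\min_{t\le D}\Bigl(t+\frac1{ts_1}\Bigr)\Bigr),
\]
where the constants are universal and $1/0=\infty$.
\end{theorem}

Since $s_1\le2$ and $s_t$ is nondecreasing, this gives the first row of \cref{tab:main}. The optimal algorithms repeat one randomized experiment independently and never reject the target. So neither adaptivity between rounds nor two-sided error ever saves more than a constant factor.

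The formula lets us say exactly which hierarchies occur.

\begin{theorem}[Informal, \cref{thm:laws,thm:realize} restated]\label{thm:class}
Every promise satisfies
\[
Q_D^{\src}=\Theta\bigl(\sqrt{Q_1}+Q_1/D\bigr)
\qquad\text{and}\qquad
D\,Q_D=O(D'Q_{D'})\quad\text{for }D\le D' .
\]
Conversely, every sequence $(Q_D)$ that obeys the second law, is nonincreasing, and is constant for $D\ge Q_\infty$ is realized by some promise, up to constant factors.
\end{theorem}

In particular, the possible triples $(Q_1,Q_\infty,Q_\infty^{\src})$ are, up to constants, exactly the triples $(a,b,\sqrt a)$ with $1\le\sqrt a\le b\le a$. Taking $D'=Q_\infty$ gives \emph{depth compression}: $Q_D=O(Q_\infty^2/D)$ for $D\le Q_\infty$. This fails for general oracle problems, where limiting the depth can increase the cost superpolynomially \cite{CCL20,CM20}.

The last three rows of \cref{tab:main} are applications. Two-level phase errors separate all three models by powers of $d$, even for constant $\eps$. The other two rows do not depend on $d$ at all.

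\begin{remark}
For Boolean phase oracles, $2/s_1$ is the fractional certificate complexity of the all-zero input, and $Q^{\src}_\infty=\Theta(\sqrt{Q_1})$ becomes Aaronson's theorem on quantum and randomized certificate complexity \cite{Aar08}. For unitary oracles and unlimited depth, semidefinite characterizations are provided by the adversary bounds of Belovs \cite{Bel15} and of Belovs and Yolcu \cite{BY23}. The latter needs no inverse and also allows oracles that are linear contractions. In bounded depth, tight bounds are known for particular problems, including search \cite{SZ19,HLS24}. Ambainis, Gily\'en, and Kokainis \cite{AGK26} give a general lower bound for unitary oracles that is tight for phase and amplitude estimation. \Cref{thm:main} is confined to certification, but there it is tight for every promise and every depth, with arbitrary channels as oracles.
\end{remark}

\subsection{Techniques}

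\paragraph{Incoherent and coherent access.}
The matrix $K_\cE$ is a Kraus operator of $\cE$. Our lower bound follows only the branch in which every query applies this operator, in the spirit of Regev and Schiff \cite{RS08}. This loses only a constant factor, because an interferometer whose second arm feeds $\ket0$ to the channel measures the amplitude of exactly this branch. Interference operators of this kind appear in \cite{Oi03,AWH20}.

To turn an algorithm into a pair $(\psi,T)$, we stack its states at all times into one vector, as in \cite{LMR11,BY23}. We add geometric weights, which convert the depth into the bound on $\|T\|$. In the other direction, a rank-one correction turns $T$ into a contraction $S$ that fixes $\psi$, and we run the Grover-type iteration $(SK_\cE)^m$. A shallow round may reject with tiny probability, so the usual additive error estimates do not suffice. \Cref{lem:iteration} gives a multiplicative one.

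\paragraph{Source-code access.}
As in \cite{CWZ26}, we amplify a one-query test. The lower bound is the hybrid argument \cite{BBBV97}, applied to a source code that writes its errors into a random part of a large environment.

\paragraph{Comparing depths.}
The objective in \cref{eq:st} is a nonnegative harmonic function of $z$ when $T$ is replaced by $zT$. Harnack's inequality then shows that $s_t$ grows at most linearly, which is depth compression. This also gives a method for lower bounds: it suffices to analyze shallow algorithms. We obtain $\Omega(d^{3/4}/\eps)$ by studying depth $\sqrt d/\eps$ only.

\subsection{Discussion}

The target cannot be an arbitrary channel in \cref{thm:class}. If it outputs a uniformly random basis state, then certification includes uniformity testing, which takes $\Theta(\sqrt d)$ samples but $\Omega(d^{1/3})$ source-code queries \cite{BHH11}. We leave the following questions open.
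\begin{itemize}
\item Suppose that each query also suffers known depolarizing noise of rate $p$. Is the complexity always close to $Q_{\lceil1/p\rceil}$, as it is for search \cite{Ros23}?
\item Is there a similar formula when all queries are made in parallel?
\item We count only queries. For which promises can near-optimal $\psi$ and $S$ be implemented with few gates?
\end{itemize}

\subsection{Organization}

\Cref{sec:signal} collects the properties of $s_t$. \Cref{sec:coh,sec:src} prove \cref{thm:main}. \Cref{sec:class} classifies the hierarchies, and \cref{sec:app} contains the applications.

\section{Strategies and signals}\label{sec:signal}

Inner products are antilinear in the first argument. For an operator, $\|X\|$ is the operator norm and $\Real X=(X+X^\dagger)/2$. A contraction is an operator of norm at most $1$.

If $\cE$ has Kraus operators $A_k$ and $a_k=\bra0A_k\ket0$, then \cref{eq:K} reads
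\begin{equation}\label{eq:Kraus}
K_\cE=\sum_k\bar a_kA_k,\qquad\text{where }\sum_k|a_k|^2\le1 .
\end{equation}
In particular, $K_\cE=V$ if $\cE$ is conjugation by a unitary $V$ with $V\ket0=\ket0$.

\begin{lemma}\label{lem:kraus}
Let $K=K_\cE$. The map $\mathcal R(X)=\cE(X)-KXK^\dagger$ is completely positive, $K$ is a contraction, and $\|\cE-\cI\|_\diamond\le4\|I-K\|$.
\end{lemma}

\begin{proof}
For vectors $\phi,\chi\in\mathsf A\otimes\mathsf M$, \cref{eq:Kraus} and Cauchy--Schwarz give $|\ip{\chi}{K\phi}|^2\le\sum_k|\ip{\chi}{A_k\phi}|^2$. So $\mathcal R$ is completely positive, and taking traces gives $K^\dagger K\preceq I$. Moreover, $\|\mathcal R\|_\diamond=\|I-K^\dagger K\|\le2\|I-K\|$. The map $X\mapsto KXK^\dagger-X=(K-I)XK^\dagger+X(K-I)^\dagger$ also has diamond norm at most $2\|I-K\|$.
\end{proof}

A \emph{$t$-strategy} is a pair $(\psi,T)$ on $\mathsf A\otimes\mathsf M$ with $\|T\|\le1-1/t$. The vector $\psi$ need not be normalized. For a contraction $K$ on $\mathsf A$, both $I-TK$ and $I-KT$ have inverses of norm at most $t$. So the equations
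\begin{equation}\label{eq:stationary}
u=Kv-\psi,\qquad v=\psi+Tu
\end{equation}
have a unique solution, which we call the \emph{stationary pair}. It is given by
\begin{equation}\label{eq:uv}
(I-TK)v=(I-T)\psi,\qquad (I-KT)u=-(I-K)\psi .
\end{equation}
One may picture $v$ as the input of a query, $u$ as the deviation of the output from the probe $\psi$, and $T$ as a feedback that sends the deviation in again. The \emph{signal} of the strategy is
\[
\sigma(K)\coloneqq\Real\ip{\psi}{(I-K)v}.
\]
It scales quadratically with $\psi$ and is additive under direct sums of strategies. By \cref{eq:uv}, $s_t$ is the supremum of $\inf_{\cE\in\fA}\sigma(K_\cE)$ over $t$-strategies with $\|\psi\|=1$.

\begin{lemma}\label{lem:energy}
For every $t$-strategy and every contraction $K$,
\[
2\sigma(K)=\bigl(\|v\|^2-\|Kv\|^2\bigr)+\bigl(\|u\|^2-\|Tu\|^2\bigr)\ \ge\ \|u\|^2/t .
\]
\end{lemma}

\begin{proof}
Expanding $v=\psi+Tu$ and $Kv=\psi+u$ gives
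\[
\|v\|^2-\|Kv\|^2=2\Real\ip{\psi}{Tu-u}+\|Tu\|^2-\|u\|^2,
\]
and $Tu-u=(I-K)v$. The inequality uses $1-(1-1/t)^2\ge1/t$.
\end{proof}

\begin{lemma}\label{lem:harnack}
If $t\le t'$, then $s_t\le s_{t'}\le 2(t'/t)\,s_t$.
\end{lemma}

\begin{proof}
The first inequality is immediate. For the second, assume $t<t'$ and put $r=1-1/t$ and $r'=1-1/t'$. Given a $t'$-strategy $(\psi,T)$ and a contraction $K$, let $f(z)$ be the signal of $(\psi,zT/r')$ for $|z|<1$. This is the real part of a holomorphic function, and it is nonnegative by \cref{lem:energy}. Harnack's inequality for nonnegative harmonic functions on the unit disk states that
\[
\frac{1-r'}{1+r'}f(r')\le\frac{1-r}{1+r}f(r).
\]
Thus $f(r')\le\frac{2t'-1}{2t-1}f(r)\le2(t'/t)f(r)$. Finally, $f(r)$ is the signal of the $t$-strategy $(\psi,rT/r')$, which does not depend on $K$.
\end{proof}

\begin{lemma}\label{lem:sdp}
If $\fA=\{\cE_1,\dots,\cE_n\}$, then $s_t$ is the value of a semidefinite program with a matrix variable of order $d(n+1)$.
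\end{lemma}

\begin{proof}
Write $K_i=K_{\cE_i}$. Given vectors $\psi,v_1,\dots,v_n$, an operator $T$ with $\|T\|\le1-1/t$ and $T(K_iv_i-\psi)=v_i-\psi$ for all $i$ exists if and only if
\[
\bigl[\ip{v_i-\psi}{v_j-\psi}\bigr]_{i,j}\preceq(1-1/t)^2\,\bigl[\ip{K_iv_i-\psi}{K_jv_j-\psi}\bigr]_{i,j}.
\]
Hence $s_t$ is the supremum of $s$ subject to this inequality, $\|\psi\|^2=1$, and $\Real\ip{\psi}{(I-K_i)v_i}\ge s$ for all $i$. With $v_0=\psi$, every constraint is linear in the block matrix $[\tr_{\mathsf M}v_iv_j^\dagger]_{i,j=0}^n$, which ranges over all positive semidefinite matrices.
\end{proof}

\section{Incoherent and coherent access}\label{sec:coh}

\subsection{The algorithm}

\begin{algorithm}[ht]
\caption{Certification under a promise: \texttt{PromiseCert}$(\psi,T,t,s,\delta,\cE)$}\label{alg:main}
\begin{algorithmic}[1]
\Require A $t$-strategy $(\psi,T)$ with $\|\psi\|=1$, a signal bound $s>0$, an error bound $\delta$, and queries to $\cE$.
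\Ensure $\mathsf{accept}$ (for $\cE=\cI$) or $\mathsf{reject}$ (for $\cE\in\fA$).
\State $S\gets T+(I-T)\psi\psi^\dagger(I-T)/\ip{\psi}{(I-T)\psi}$.
\For{each of $\lceil1728\ln(1/\delta)/\min\{1,ts\}\rceil$ rounds}
\State Draw $m$ uniformly from $\{1,\dots,t\}$.
\State Prepare $\ket+_{\mathsf C}\otimes\psi_{\mathsf{AM}}$. \label{line:first}
\For{$j=1$ to $m$}
\State Prepare a fresh $d$-dimensional register $\mathsf R$ in $\ket0$.
\State Swap $\mathsf A$ and $\mathsf R$ controlled on $\mathsf C=0$, apply $\cE$ to $\mathsf A$, and repeat the controlled swap.
\State Measure $\mathsf R$, and \Return $\mathsf{reject}$ unless the outcome is $0$.
\State Apply the instrument $\{S,\sqrt{I-S^\dagger S}\}$ to $\mathsf{AM}$, and \Return $\mathsf{reject}$ on the second outcome.
\EndFor
\State Measure $\mathsf C$ in the basis $\ket\pm$, and \Return $\mathsf{reject}$ on outcome $-$. \label{line:last}
\EndFor
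\State \Return $\mathsf{accept}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\delta\le1/3$, and suppose $\sigma(K_\cE)\ge s$ for all $\cE\in\fA$. Then \cref{alg:main} has depth $t$, makes $O((t+1/s)\log(1/\delta))$ queries, always accepts $\cI$, and rejects each $\cE\in\fA$ with probability at least $1-\delta$. In particular, $Q_D=O(t+1/s_t)$ for all $t\le D$.
\end{theorem}

\begin{proof}
By \cref{lem:iteration}, $S$ is a contraction that fixes $\psi$. By \cref{lem:round,lem:iteration}, a round never rejects $\cI$, and it rejects $\cE\in\fA$ with probability at least $\min\{1,ts\}/1728$. The rounds are independent, so all of them pass with probability at most $\delta$. Each makes at most $t$ queries, and $t/\min\{1,ts\}\le t+1/s$. For the last claim, take $s=s_t/2$.
\end{proof}

\subsection{Technical lemmas}

For a unit vector $\psi$ and contractions $S$ and $K$, write
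\[
\ell_m\coloneqq1-\Real\ip{\psi}{(SK)^m\psi}\ \ge0 .
\]

\begin{lemma}\label{lem:round}
Let $S$ be any contraction with $S\psi=\psi$, and let $K=K_\cE$. Lines \ref{line:first}--\ref{line:last} of \cref{alg:main} reject with probability at least $\ell_m/2$, and never reject if $\cE=\cI$.
\end{lemma}

\begin{proof}
One pass of the inner loop without rejection has Kraus operators
\[
\ket0\!\bra0_{\mathsf C}\otimes a_kS+\ket1\!\bra1_{\mathsf C}\otimes SA_k .
\]
If $\cE=\cI$, the state remains $\ket+\otimes\psi$. In general, let $\rho$ be the unnormalized state and $\rho_{10}=\bra1_{\mathsf C}\,\rho\,\ket0_{\mathsf C}$. By \cref{eq:Kraus}, a pass maps $\rho_{10}$ to $SK\rho_{10}S^\dagger$. After $m$ passes, $\rho_{10}=\frac12(SK)^m\psi\psi^\dagger$. The probability of not rejecting is $\frac12\tr\rho+\Real\tr\rho_{10}\le1-\ell_m/2$.
\end{proof}

\begin{lemma}\label{lem:iteration}
The operator $S$ of \cref{alg:main} is a contraction with $S\psi=\psi$. For every contraction $K$ on $\mathsf A$,
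\[
\bar\ell\coloneqq\frac1t\sum_{m=1}^t\ell_m\ \ge\ \frac{\min\{1,t\sigma(K)\}}{864}.
\]
\end{lemma}

\begin{proof}
\textbf{The operator $S$.}
We have $\Real\ip{\psi}{(I-T)\psi}\ge1/t$, so $S$ is well defined. Given a vector $x$, put
\begin{equation}\label{eq:yz}
y=\frac{\ip{\psi}{(I-T)x}}{\ip{\psi}{(I-T)\psi}},\qquad z=x-y\psi .
\end{equation}
Then $x=y\psi+z$, $Sx=y\psi+Tz$, and $\ip{\psi}{Tz}=\ip{\psi}{z}$. It follows that $S\psi=\psi$ and
\begin{equation}\label{eq:Sloss}
\|x\|^2-\|Sx\|^2=\|z\|^2-\|Tz\|^2\ge\|z\|^2/t .
\end{equation}
So $S$ is a contraction.

\textbf{An approximately stationary pair.}
Let $F=SK$. Let $g\ge0$ be a geometric random variable with $\Pr[g=m]=t^m/(t+1)^{m+1}$, so that $\E g=t$ and $\E g^2=2t^2+t$. Put
\[
w=\E[F^g\psi],\qquad \ell=\E[\ell_g]=1-\Real\ip{\psi}{w}.
\]
Then $|1-\ell|\le\|w\|\le1$ and $(t+1)w=\psi+tFw$. Hence
\begin{equation}\label{eq:xi}
\xi\coloneqq w-Fw=(\psi-w)/t,\qquad \|\xi\|^2\le2\ell/t^2 .
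\end{equation}
Take $y,z$ from \cref{eq:yz} with $x=Kw$. Then $w-\xi=y\psi+T(Kw-y\psi)$, that is, $(I-TK)w=y(I-T)\psi+\xi$. Let $(u,v)$ be the stationary pair and $\zeta=(I-TK)^{-1}\xi$. By \cref{eq:stationary,eq:uv},
\begin{equation}\label{eq:decomp}
w=yv+\zeta,\qquad z=yu+K\zeta .
\end{equation}

\textbf{Comparison with the signal.}
Since $K$ and $T$ are contractions, the formula
\[
\nu(a,b)^2=\|a\|^2-\|Ka\|^2+\|b\|^2-\|Tb\|^2
\]
defines a seminorm on pairs of vectors. \Cref{lem:energy} says that $\nu(v,u)^2=2\sigma(K)$. By \cref{eq:Sloss,eq:xi} and $\|\zeta\|\le t\|\xi\|$,
\begin{align*}
\nu(w,z)^2&=\|w\|^2-\|w-\xi\|^2\le2\Real\ip{w}{\xi}=\tfrac2t\bigl(1-\ell-\|w\|^2\bigr)\le2\ell/t,\\
\nu(\zeta,K\zeta)^2&=\|\zeta\|^2-\|\zeta-\xi\|^2\le2\|\zeta\|\|\xi\|\le4\ell/t .
\end{align*}
The triangle inequality in \cref{eq:decomp} gives $|y|\sqrt{2\sigma(K)}\le(\sqrt2+2)\sqrt{\ell/t}$, so $|y|^2t\sigma(K)\le6\ell$.

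To bound $|y|$, note that $\|z\|^2\le t\,\nu(w,z)^2\le2\ell$ and $\Real\ip{\psi}{Fw}=1-\ell-\ell/t$. Since $y=\ip{\psi}{Fw}-\ip{\psi}{Tz}$, we get $|y|\ge1-2\ell-\sqrt{2\ell}$. This exceeds $1/2$ when $\ell\le1/24$. In all cases, therefore,
\begin{equation}\label{eq:geo}
\ell\ge\min\{1,t\sigma(K)\}/24 .
\end{equation}

\textbf{Bounding the depth.}
By the Sz.-Nagy dilation theorem \cite{SN53}, there is a unitary $\tilde F$ on a larger Hilbert space with $\ip{\psi}{\tilde F^m\psi}=\ip{\psi}{F^m\psi}$ for all $m\ge0$. Thus $\sqrt{2\ell_{|i-j|}}=\|\tilde F^i\psi-\tilde F^j\psi\|$, and the triangle inequality gives $\ell_j\le2\ell_i+2\ell_{|i-j|}$. Averaging over $i\in\{1,\dots,t\}$ shows that $\ell_j\le6\bar\ell$ for $j\le t$. Splitting $m$ into steps of length at most $t$ then gives $\ell_m\le6\lceil m/t\rceil^2\bar\ell$ for all $m$. Since $\E(g/t+1)^2\le6$, we obtain $\ell\le36\bar\ell$. Together with \cref{eq:geo}, this proves the lemma.
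\end{proof}

\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
If a certification algorithm has depth $D$ and cost $N$, then $t=\min\{D,N\}$ satisfies $t+1/s_t\le577N$.
\end{theorem}

The first lemma handles adaptivity between rounds. It is a variant of the known chain rule for Hellinger distance \cite{Jay09}, and we include a proof. A \emph{history} is a sequence of outcomes after which another round is run.

\begin{lemma}\label{lem:chain}
Suppose an algorithm distinguishes two fixed oracles with error at most $1/3$. Let $P_0$ and $P_1$ be the laws of its outcomes, and for a history $h$ let $\eta(h)=1-\sum_x\sqrt{P_0(x|h)P_1(x|h)}$. Then $\sum_hP_0(h)\eta(h)\ge1/72$.
\end{lemma}

\begin{proof}
Work under $P_0$, and let $Z$ be the square root of the likelihood ratio $P_1/P_0$ of the outcomes so far. Initially $Z=1$. The round after $h$ multiplies $Z$ by a random factor $\lambda\ge0$ with $\E\lambda=1-\eta(h)$ and $\E\lambda^2\le1$. For $0\le z\le1$,
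\[
\E(1-z\lambda)_+^2\le1-2z(1-\eta(h))+z^2\le(1-z)^2+2\eta(h).
\]
For $z>1$, the left side is at most its value at $z=1$, hence at most $2\eta(h)$. Summing over rounds, the final value satisfies $\E(1-Z)_+^2\le2\sum_hP_0(h)\eta(h)$. The total variation distance is at least $1/3$ and equals $\E(1-Z^2)_+\le2\E(1-Z)_+$. So $\E(1-Z)_+^2\ge1/36$.
\end{proof}

\begin{lemma}\label{lem:stack}
For every round with $1\le m\le t$ queries there is a $t$-strategy with $\|\psi\|^2\le m$ that has the following property. For every channel $\cE$, the outcome distributions $p_\cI$ and $p_\cE$ of the round satisfy
\[
1-\sum_x\sqrt{p_\cI(x)p_\cE(x)}\le8\,\sigma(K_\cE).
\]
\end{lemma}

\begin{proof}
After purification, the round starts in a unit vector $\phi_0$, applies a unitary $U_j$ after the $j$-th query, and ends with a POVM $\{M_x\}$. Let $K=K_\cE$ and define
\[
\phi_{j+1}=U_{j+1}\phi_j,\qquad v_0=\phi_0,\qquad v_{j+1}=U_{j+1}Kv_j,\qquad \gamma_j=1-\Real\ip{\phi_j}{v_j}.
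\]
Then $\gamma_0=0$, $\gamma_j\ge0$, and $\gamma_{j+1}-\gamma_j=\Real\ip{\phi_j}{(I-K)v_j}$. The final state under $\cI$ is $\phi_m$. By \cref{lem:kraus}, the final state under $\cE$ dominates $v_mv_m^\dagger$. So by Cauchy--Schwarz,
\begin{equation}\label{eq:affinity}
\sum_x\sqrt{p_\cI(x)p_\cE(x)}\ge\sum_x|\ip{\phi_m}{M_xv_m}|\ge1-\gamma_m .
\end{equation}

Let $r=1-1/t$, with $0^0=1$. Add a clock register and put
\[
\psi=\sum_{j=0}^{m-1}r^j\phi_j\otimes\ket j,\qquad
v=\sum_{j=0}^{m-1}r^jv_j\otimes\ket j,\qquad
T=r\sum_{j=0}^{m-2}U_{j+1}\otimes\ket{j+1}\!\bra j .
\]
The pair $(\psi,T)$ is a $t$-strategy that does not depend on $\cE$, and $\|\psi\|^2\le m$. Since $v_0=\phi_0$, we have $T(Kv-\psi)=v-\psi$, so $v$ solves \cref{eq:stationary}. Summation by parts gives
\[
\sigma(K)=\sum_{j=0}^{m-1}r^{2j}(\gamma_{j+1}-\gamma_j)
=r^{2m-2}\gamma_m+\sum_{j=1}^{m-1}(r^{2j-2}-r^{2j})\gamma_j\ge\frac{\gamma_m}8,
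\]
because $r^{2m-2}\ge(1-1/t)^{2t-2}\ge e^{-2}$. Now apply \cref{eq:affinity}.
\end{proof}

\begin{proof}[Proof of \cref{thm:lower}]
Every round makes at most $t$ queries. Let $P_0$ be the law of the outcomes under $\cI$. For each history $h$ followed by a round with at least one query, take the strategy $(\psi_h,T_h)$ of \cref{lem:stack}. The other histories have $\eta(h)=0$. Put
\[
\psi=\bigoplus_h\sqrt{P_0(h)}\,\psi_h,\qquad T=\bigoplus_hT_h .
\]
Then $\|\psi\|^2$ is at most the expected number of queries under $\cI$, so $\|\psi\|^2\le N$. By \cref{lem:chain,lem:stack}, $\sigma(K_\cE)\ge1/576$ for every $\cE\in\fA$. Normalizing $\psi$ gives $s_t\ge1/(576N)$, and $t\le N$.
\end{proof}

\section{Source-code access}\label{sec:src}

\subsection{The algorithm}

\begin{theorem}\label{thm:srcupper}
For all $t\le D$, we have $Q_D^{\src}=O(t+1/(ts_1))$, by an algorithm that always accepts $\cI$.
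\end{theorem}

\begin{proof}
Let $\psi$ purify an optimal $\rho$ in \cref{eq:s1}. Run the experiment of \cref{lem:round} with $m=1$ and $S=I$, and ignore a rejection with probability $1/2$. With measurements deferred, this is a unitary circuit with one call to $W$. Its rejection probability $p$ is $0$ for $\cI$ and lies in $[s_1/4,1/2]$ for $\cE\in\fA$. Write $p=\sin^2\theta$ with $0\le\theta\le\pi/4$.

Amplitude amplification with $j$ iterations makes $2j+1$ calls to $W^{\pm1}$ and rejects with probability $\sin^2((2j+1)\theta)$ \cite{BHMT02}. Following \cite{BBHT98}, choose $j$ uniformly from $\{0,\dots,J-1\}$, where $J=\lceil t/2\rceil$. This round has at most $t$ queries and never rejects $\cI$.

If $(2J-1)\theta\le\pi/2$, then $\sin x\ge2x/\pi$ shows that the round rejects with probability at least $\frac4{\pi^2}\theta^2\cdot\frac{4J^2-1}3\ge J^2p/4$. Otherwise $4J\sin2\theta\ge16J\theta/\pi>4$, and the rejection probability is
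\[
\frac12-\frac{\sin4J\theta}{4J\sin2\theta}\ge\frac14 .
\]
Hence $O(1/\min\{1,t^2s_1\})$ rounds suffice.
\end{proof}

\subsection{Lower bound}

\begin{theorem}\label{thm:srclower}
If $Q_D^{\src}=N<\infty$, then $t=\min\{D,N\}$ satisfies $t+1/(ts_1)\le289N$.
\end{theorem}

\begin{proof}
\textbf{The source codes.}
Let $J=576Nt$ and $\mathsf B=\mathbb C\ket0\oplus\mathsf B_1\oplus\dots\oplus\mathsf B_J$, where each $\mathsf B_j$ has dimension $d^2$ and projector $\Pi_j$. Fix an algorithm of depth $D$ and cost at most $N$ for this environment. We implement $\cI$ by $W=I$.

Let $\cE\in\fA$ and $K=K_\cE$. By \cref{lem:kraus}, $\cE$ has Kraus operators $K,L_1,\dots,L_{d^2}$. For each $j$, extend the isometry
\[
\phi\otimes\ket0\mapsto K\phi\otimes\ket0+\sum_kL_k\phi\otimes\ket k_{\mathsf B_j}
\]
to a unitary on $\mathsf A\otimes(\mathbb C\ket0\oplus\mathsf B_j)$, and then by the identity to a unitary $W_j$ on $\mathsf{AB}$. Each $W_j$ implements $\cE$.

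The operator $H_j=I-\Real W_j$ satisfies $0\preceq H_j\preceq2I$ and $\|(W_j^{\pm1}-I)\phi\|^2=2\ip{\phi}{H_j\phi}$. A positive semidefinite matrix with $2\times2$ blocks is at most twice its block diagonal. So $H_j\preceq2(I-\Real K)\otimes\ket0\!\bra0+4I\otimes\Pi_j$, and
\begin{equation}\label{eq:avgH}
\frac1J\sum_jH_j\preceq2(I-\Real K)\otimes I+\frac4JI .
\end{equation}

\textbf{The hybrid argument.}
Purify the round that follows a history $h$. Let $\phi_{h,i}$ be its state just before the $i$-th query when $W=I$. Replacing the queries one at a time, the final states for $I$ and $W_j$ are at distance at most $\sum_i\sqrt{2\ip{\phi_{h,i}}{H_j\phi_{h,i}}}$. The control qubit only decreases each term. As in \cref{eq:affinity}, $\eta(h)$ is at most half of the squared distance, so
\[
\eta(h)\le t\sum_i\ip{\phi_{h,i}}{H_j\phi_{h,i}} .
\]
Let $P_0$ be the law of the outcomes for $W=I$, and let $\varrho$ be the sum over $h$ and $i$ of $P_0(h)$ times the reduced state of $\phi_{h,i}$ on $\mathsf A$. Then $\tr\varrho\le N$, and $\varrho$ depends on neither $\cE$ nor $j$. Apply \cref{lem:chain} for each $j$ and average using \cref{eq:avgH}:
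\[
\frac1{72}\le2t\tr\bigl(\varrho(I-\Real K)\bigr)+\frac{4Nt}J .
\]
Hence $\tr(\varrho(I-\Real K_\cE))\ge1/(288t)$ for every $\cE\in\fA$. By \cref{eq:s1}, $s_1\ge1/(288Nt)$.
\end{proof}

\section{The possible hierarchies}\label{sec:class}

\subsection{The classification}

By definition, $Q_D$ is nonincreasing in $D$ and equals $Q_\infty$ once $D\ge Q_\infty$. There are two further laws.

\begin{theorem}\label{thm:laws}
Every promise satisfies $Q_D^{\src}=\Theta(\sqrt{Q_1}+Q_1/D)$, and $DQ_D=O(D'Q_{D'})$ whenever $D\le D'<\infty$.
\end{theorem}

\begin{proof}
By \cref{thm:main} and $s_1\le2$, we have $Q_1=\Theta(1/s_1)$. Minimizing $t+Q_1/t$ over $t\le D$ gives the first law. For the second, let $t'\le D'$ minimize $t'+1/s_{t'}$, and let $t=\min\{D,t'\}$. Then $t'/t\le D'/D$, so \cref{lem:harnack} gives $t+1/s_t\le2(D'/D)(t'+1/s_{t'})$.
\end{proof}

\begin{theorem}\label{thm:realize}
Let $q_1\ge q_2\ge\dots\ge1$ be real numbers with limit $q_\infty$. Suppose that $Dq_D$ is nondecreasing and that $q_D=q_\infty$ for $D\ge q_\infty$. Then some finite promise of unitary channels has $Q_D=\Theta(q_D)$ for all $D$, with universal constants.
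\end{theorem}

The choice $q_D=\max\{b,a/D\}$ realizes the triple $(a,b,\sqrt a)$ for any $1\le\sqrt a\le b\le a$.

\begin{proof}
The function $\varphi(x)=\inf_{\tau\ge1}(\tau+x)q_\tau$, with $\tau$ an integer, is concave, nondecreasing, and nonnegative on $[0,\infty)$. The monotonicity assumptions give $tq_t\le\varphi(t)\le2tq_t$ for integers $t\ge1$. Put $c_1=\varphi(1)$ and $c_j=\varphi(j)-\varphi(j-1)$ for $j\ge2$. This sequence is nonnegative and nonincreasing.

Let $J=\lceil q_1\rceil$. For $1\le a\le\lceil c_1\rceil$, let $p_a$ be the number of $j\le J$ with $\lceil c_j\rceil\ge a$. For $t\le J$,
\[
\sum_a\min\{t,p_a\}=\sum_{j\le t}\lceil c_j\rceil\in[\varphi(t),\varphi(t)+t]\subseteq[tq_t,3tq_t].
\]
So \cref{lem:orders} below, with $L_a=2p_a$, gives a promise with $1/s_t=\Theta(q_t)$ for $t\le J$.

We now apply \cref{thm:main}. Every $t\le\min\{D,J\}$ has $1/s_t=\Omega(q_D)$, and every $t>J$ exceeds $q_D$. Thus $Q_D=\Omega(q_D)$. The choice $t=\min\{D,\lceil q_\infty\rceil\}$ has $t\le J$, $q_t=q_D$, and $t\le2q_D$. Thus $Q_D=O(q_D)$.
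\end{proof}

\subsection{Technical lemmas}

\begin{lemma}\label{lem:phase}
Let $(\psi,T)$ be a $t$-strategy, $P$ a projector on $\mathsf A$, $b=P\psi$, and $r=1-1/t$. There is an operator $T_P$ on the range of $P\otimes I$ with $\|T_P\|\le r$ such that, for all $|\omega|=1$,
\[
\sigma\bigl(I+(\omega-1)P\bigr)=\frac{|1-\omega|^2}2f(\omega),
\qquad
f(\omega)=\|b\|^2+2\Real\sum_{k\ge1}\omega^k\ip{b}{T_P^kb}\ \ge0 .
\]
If $T$ commutes with $P$, then $T_P$ is the restriction of $T$.
\end{lemma}

\begin{proof}
Let $P^\perp=I-P$. For $y$ in the range of $P\otimes I$, put $x=(I-P^\perp T)^{-1}y$ and $T_Py=PTx$. The decompositions $x=y+P^\perp Tx$ and $Tx=T_Py+P^\perp Tx$ are orthogonal. Hence
\[
\|y\|^2-\|T_Py\|^2=\|x\|^2-\|Tx\|^2\ge(1-r^2)\|y\|^2,
\]
so $\|T_P\|\le r$. For the unitary $K=P^\perp+\omega P$ we have $(I-KT)x=(I-\omega T_P)y$. Choose $y=(I-\omega T_P)^{-1}b$. Then $u=(\omega-1)x$ by \cref{eq:uv}, and \cref{lem:energy} gives $2\sigma(K)=|1-\omega|^2(\|y\|^2-\|T_Py\|^2)$. The last factor is nonnegative and equals
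\[
\Real\ip{(I-\omega T_P)y}{(I+\omega T_P)y}=\Real\ip{b}{(I+\omega T_P)(I-\omega T_P)^{-1}b}=f(\omega).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:orders}
Let $L_1,\dots,L_{d-1}$ be positive even integers, and let $P_a=\ket a\!\bra a$. Let $\fA$ consist of the channels of the unitaries $I+(\omega-1)P_a$ with $1\le a<d$, $\omega^{L_a}=1$, and $\Real\omega\le0$. Then
\[
1\le s_t\sum_a\min\{1,L_a/t\}\le12 .
\]
\end{lemma}

\begin{proof}
Put $r=1-1/t$ and $\mu_a=\min\{1,L_a/t\}$. Fix $a$ and write $L=L_a$. The bounds $1-L/t\le r^L\le1/(1+L/t)$ give
\[
\frac1{\mu_a}\le\frac{1+r^L}{1-r^L}\le\frac3{\mu_a}.
\]

Take any $t$-strategy with $\|\psi\|=1$, and apply \cref{lem:phase} to $P_a$. Averaging $f$ over all $L$-th roots of unity keeps only the terms with $L\mid k$, so the average is at most $\frac{1+r^L}{1-r^L}\|P_a\psi\|^2$. At least half of the roots have $\Real\omega\le0$, and $f\ge0$. So some member of $\fA$ has signal at most $12\|P_a\psi\|^2/\mu_a$. Multiplying by $\mu_a$ and summing over $a$ proves the upper bound.

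For the lower bound, let the memory have a basis indexed by the $L$-th roots of unity $\lambda$, and put
\[
\psi_a=\sqrt{\mu_a/L}\,\sum_\lambda\ket a\ket\lambda,\qquad T_a=r\,I\otimes\sum_\lambda\lambda\ket\lambda\!\bra\lambda .
\]
Then $f(\omega)=\mu_a\frac{1+r^L}{1-r^L}\ge1$ whenever $\omega^L=1$, and $|1-\omega|^2\ge2$ when $\Real\omega\le0$. Signals are nonnegative, so the direct sum of these strategies has signal at least $1$ on all of $\fA$. Its probe has squared norm $\sum_a\mu_a$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Two-level phase errors}

\begin{theorem}\label{thm:two}
Let $d\ge3$ and $0<\eps\le1$. Let $\fA$ consist of the channels of the unitaries
\[
\exp\bigl(i\theta(\ket a\!\bra a-\ket b\!\bra b)\bigr),\qquad a\ne b\in\{1,\dots,d-1\},\quad \eps\le\theta\le\pi .
\]
Then $Q_1=\Theta(d/\eps^2)$, $Q_\infty=\Theta(d^{3/4}/\eps)$, and $Q_\infty^{\src}=\Theta(\sqrt d/\eps)$.
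\end{theorem}

\begin{proof}
Put $n=d-1$ and $z=e^{i\theta}$, and write $K_x$ for the unitary with label $x=(a,b,z)$. Since $1-\Real\tr(\rho K_x)=(1-\cos\theta)(\rho_{aa}+\rho_{bb})$, we have $s_1=2(1-\cos\eps)/n$. This settles $Q_1$ and $Q_\infty^{\src}$.

\textbf{Upper bound on $Q_\infty$.}
The memory has two registers, with bases $\{1,\dots,n\}$ and $\{\star,\circ,1,\dots,n\}$. Let $C=n^{1/4}$ and
\[
w_x=\ket a\ket a\bigl(\ket\star+\sqrt{C^2-1}\,\ket b\bigr)
+\Bigl(Cz\ket b+\frac{1+z}{2C}\sum_{j\notin\{0,a,b\}}\ket j\Bigr)\ket a\ket\circ .
\]
We claim that $\ip{w_x}{w_{x'}}-\ip{K_xw_x}{K_{x'}w_{x'}}=0$ for every $x'=(a',b',z')$. If $a\ne a'$, both inner products vanish. If $a=a'$ and $b=b'$, the difference is $C^2(1-\bar zz')+C^2(\bar zz'-1)=0$. If $a=a'$ and $b\ne b'$, it is
\[
(1-\bar zz')+\tfrac12(\bar z-1)(1+z')+\tfrac12(1+\bar z)(z'-1)=0 .
\]
Hence there is a single unitary $T_0$ with $T_0K_xw_x=w_x$ for all $x$.

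Take $T=(1-1/t)T_0$ and $\psi=n^{-1/2}\sum_{j=1}^n\ket j\ket j\ket\star$. The vector $y=K_xw_x$ is fixed by the unitary $K_xT_0$, and $\|y\|^2\le2C^2+n/C^2=3\sqrt n$. Taking the inner product of $y$ with the second equation in \cref{eq:uv} gives
\[
|\ip{y}{u}|=t\,|\ip{y}{(I-K_x)\psi}|=t\,|1-z|/\sqrt n .
\]
By \cref{lem:energy}, $\sigma(K_x)\ge t|1-z|^2/(6n^{3/2})$. So $s_t=\Omega(t\eps^2/n^{3/2})$, and $t=\lceil n^{3/4}/\eps\rceil$ gives $Q_\infty=O(n^{3/4}/\eps)$.

\textbf{Lower bound on $Q_\infty$.}
Fix a $t$-strategy with $\|\psi\|=1$. Draw the pair $a\ne b$ uniformly, and independently draw $\theta$ uniformly from $[\eps,2\eps]$. Write $K_x=I-G_+-G_-$, where $G_+=(1-z)\ket a\!\bra a$ and $G_-=(1-\bar z)\ket b\!\bra b$. Let $\sigma_\pm$ be the signal of the unitary $I-G_\pm$, and let $u_\pm$ be the vector $u$ of its stationary pair. In \cref{lem:phase}, $f$ is nonnegative and has mean $\|P\psi\|^2$ on the circle. Therefore
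\[
\E\,\sigma_\pm\le2\eps^2\cdot\frac{2\pi}\eps\cdot\frac1n=\frac{4\pi\eps}n .
\]
By \cref{eq:uv}, the vector $u$ of $K_x$ is
\[
u=u_++u_--\zeta,\qquad \zeta=(I-K_xT)^{-1}\chi,\qquad \chi=G_-Tu_++G_+Tu_- .
\]
Since $K_x$ is unitary, $\|\zeta\|^2-\|T\zeta\|^2=\|\zeta\|^2-\|\zeta-\chi\|^2\le2t\|\chi\|^2$. Now \cref{lem:energy} and the triangle inequality for the seminorm $(\|\cdot\|^2-\|T\cdot\|^2)^{1/2}$ give
\[
\sigma(K_x)\le3\bigl(\sigma_++\sigma_-+t\|\chi\|^2\bigr).
\]
The two terms of $\chi$ are orthogonal. The vector $u_+$ does not depend on $b$, the vector $u_-$ does not depend on $a$, and $\|u_\pm\|^2\le2t\sigma_\pm$. So $\E\|\chi\|^2\le\frac{8\eps^2t}{n-1}\E(\sigma_++\sigma_-)$, and we conclude that
\[
s_t\le\frac{24\pi\eps}n\Bigl(1+\frac{8\eps^2t^2}{n-1}\Bigr).
\]

We use this only at $t_0=\lceil\sqrt n/\eps\rceil$, where it gives $s_{t_0}=O(\eps/n)$. For $t\le t_0$, we have $1/s_t=\Omega(n/\eps)$. For $t>t_0$, \cref{lem:harnack} gives $s_t=O(t\eps^2/n^{3/2})$. In both cases $t+1/s_t=\Omega(n^{3/4}/\eps)$.
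\end{proof}

\subsection{Linear error models}

\begin{theorem}\label{thm:linear}
Let $0<\eps\le1$, and suppose $\|\cE-\cI\|_\diamond\ge\eps$ for all $\cE\in\fA$. Let $m$ be the smaller of $d$ and the dimension of $\mathcal G=\operatorname{span}\{I-K_\cE:\cE\in\fA\}$. Then
\[
Q_D=O\Bigl(\frac m{\eps^2D}+\frac m\eps\Bigr),\qquad
Q_D^{\src}=O\Bigl(\frac m{\eps^2D}+\frac{\sqrt m}\eps\Bigr).
\]
\end{theorem}

We have $\dim\mathcal G\le m_0$ if $\fA\cup\{\cI\}$ lies in an affine space of dimension $m_0$, or if $I$ and all Kraus operators lie in a fixed space of dimension $m_0$. For example, errors spanned by Pauli operators of constant weight at most $k$ on $n$ qubits have $m=O(n^k)$.

For the promise of all $\eps$-far channels, \cref{thm:linear} recovers the three upper bounds of \cite{CWZ26}. It is then tight for every $D$, by \cref{thm:laws} and the known bounds $Q_1=\Omega(d/\eps^2)$ and $Q_\infty=\Omega(d/\eps)$.

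\begin{proof}
We first find a state $\rho$ with $\tr(\rho G^\dagger G)\ge\|G\|^2/m$ for all $G\in\mathcal G$. If $m=d$, take $\rho=I/d$. Otherwise we use the argument of Kiefer and Wolfowitz \cite{KW60}. Let $G_1,\dots,G_m$ be a basis of $\mathcal G$, put $M(\rho)=[\tr(\rho G_i^\dagger G_j)]_{i,j}$, and let $\rho$ maximize $\det M(\rho)$. The maximum is positive, as $I/d$ shows. Differentiating $\log\det M$ toward any state $\rho'$ gives $\tr(M(\rho)^{-1}M(\rho'))\le m$. Hence $M(\rho')\preceq mM(\rho)$ for all $\rho'$, as required.

Let $\psi$ purify $\rho$, and let $T=(1-1/t)I$ with $t=\min\{D,\lceil1/\eps\rceil\}$. For $G=I-K_\cE$, \cref{eq:uv} reads $(I/t+(1-1/t)G)u=-G\psi$. Since $\|G\|\ge\eps/4$ by \cref{lem:kraus} and $t\eps\le2$,
\[
\|u\|\ge\frac{\|G\|}{\sqrt m\,(1/t+\|G\|)}\ge\frac{t\eps}{6\sqrt m}.
\]
By \cref{lem:energy}, $s_t\ge t\eps^2/(72m)$. The same holds for $t=1$. Now apply \cref{thm:main}.
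\end{proof}

\subsection{Convex error models}

\begin{theorem}\label{thm:convex}
If $\fA$ is convex and $\eps=\inf_{\cE\in\fA}\|\cE-\cI\|_\diamond>0$, then $Q_\infty=\Theta(1/\eps)$ in every dimension.
\end{theorem}

\begin{proof}
With $N$ queries, the final states for $\cI$ and $\cE$ differ by at most $N\|\cE-\cI\|_\diamond$ in trace norm. This gives the lower bound.

The operators $G=I-K_\cE$ form a convex set, and they have norm at least $\eps/4$ by \cref{lem:kraus}. By the separation theorem, some $X$ with $\|X\|_1=1$ has $\Real\tr(XG)\ge\eps/4$ for all of them. A singular value decomposition of $X$ gives unit vectors $\alpha,\beta\in\mathsf A\otimes\mathbb C^d$ with $\tr(XG)=\ip{\beta}{G\alpha}$.

Let $t=\lceil4/\eps\rceil$ and $T=(1-1/t)\beta\beta^\dagger$. For any probe $\psi$, \cref{eq:uv} gives
\[
\bigl(1/t+(1-1/t)\ip{\beta}{G\beta}\bigr)\ip{\beta}{u}=-\ip{\beta}{G\psi}.
\]
So the vectors $u$ for the probes $\alpha$ and $\beta$ satisfy
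\[
\|u_\alpha\|+\|u_\beta\|\ge\frac{\eps/4+|\ip{\beta}{G\beta}|}{1/t+|\ip{\beta}{G\beta}|}\ge1 .
\]
By \cref{lem:energy}, the normalized direct sum of the two strategies has signal at least $1/(8t)$ on $\fA$. \Cref{thm:upper} gives $Q_\infty=O(t)$.
\end{proof}

The other two entries in the last row of \cref{tab:main} follow from \cref{thm:laws}.

\end{document}
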